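\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Augmented Lagrangian Methods for Robust PCA at Linear Rank:\\ A Dimension-Free Rate on Large Random Matrices\\ up to the Breakdown Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\bf Abstract.}
We analyze two relaxed augmented Lagrangian methods and ADMM, all with a geometrically growing penalty, for convex robust principal component analysis. The data are an orthogonally invariant random $n\times n$ matrix of rank about $\delta n$, plus i.i.d.\ sparse outliers with a fixed law of finite variance and arbitrary signs. We give an explicit number $\Delta$ that depends only on $\delta$, the frequencies of positive and negative outliers, and the weight of the $l_1$ term. If $\Delta>0$ and the growth factor is close enough to one, each method reaches any fixed relative accuracy $\varepsilon$ in $\C{O}(\log(1/\varepsilon))$ iterations, with probability tending to one as $n\to\infty$. The growth factor and the implied constant depend on neither the dimension nor the condition number. If $\Delta<0$, the minimizers of the convex model stay a fixed relative distance from the true matrices. The proof shows that the iterates converge to those of the same method on a convex problem in a Hilbert space. This limit problem has a sharp minimum, although the sharpness constant of the finite problem tends to zero.

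\bigskip

\section{Introduction}
Bai, Jia and Peng \cite{BJP} developed a relaxed Augmented Lagrangian Method (ALM) with two penalty terms, together with two splitting versions called PD-rALM and DP-rALM. They applied the latter to the model of Robust Principal Component Analysis (RPCA, \cite{CLMW}),
\begin{equation}\label{pcp}
\min\Big\{\|L\|_*+\frac{\nu}{\sqrt n}\|S\|_1~\Big|~L+S=D,~~L,S\in\C{R}^{n\times n}\Big\}.
\end{equation}
Here $D=L_\star+S_\star$ is the sum of an unknown low-rank matrix and an unknown sparse matrix, and $\nu>0$ is a weight whose standard value is $1$.

Throughout the paper we use normalized quantities. We put $\langle X,Y\rangle=n^{-2}\sum_{ij}X_{ij}Y_{ij}$ and $\|X\|=\sqrt{\langle X,X\rangle}$. The singular values of $X/\sqrt n$ are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, and $\|X\|_{(q)}^q=\frac1n\sum_i\sigma_i(X)^q$, so that $\|X\|_{(2)}=\|X\|$. The all-ones matrix is $J$. The objective of (\ref{pcp}) equals $n^{3/2}(\theta_1(L)+\theta_2(S))$, where
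\[
\theta_1(L)=\frac1n\sum_i\sigma_i(L),\qquad \theta_2(S)=\frac{\nu}{n^2}\sum_{ij}|S_{ij}|.
\]
These functions are Lipschitz with constants $1$ and $\nu$. The proximity operator $\prox_{t\theta_1}$ shrinks the $\sigma_i$ by $t$, and $\prox_{t\theta_2}$ shrinks the entries by $\nu t$. Limits of random quantities are taken in probability as $n\to\infty$. Empirical laws converge in the quadratic Wasserstein distance.

A basic solver for (\ref{pcp}) is the inexact ALM of Lin, Chen and Ma \cite{LCM}. It is ADMM with a varying penalty $1/t_k$:
\begin{equation}\label{admm}
\left\{\begin{array}{l}
\widetilde L^k=\prox_{t_k\theta_1}(D-S^k+t_k\Lambda^k),\\[2pt]
S^{k+1}=\widetilde S^k=\prox_{t_k\theta_2}(D-\widetilde L^k+t_k\Lambda^k),\\[2pt]
\Lambda^{k+1}=\Lambda^k-(\widetilde L^k+\widetilde S^k-D)/t_k.
\end{array}\right.
\end{equation}
In the random experiments of \cite{CLMW,LCM}, the rank is proportional to $n$ and the number of outliers is proportional to $n^2$, yet the number of iterations hardly changes with $n$. The available theory does not explain this. The convergence theorem of \cite{LCM} gives no rate and requires $\sum t_k=\infty$, and the same paper shows that a faster growing penalty can lead to a wrong limit. The linear rates in \cite{BJP} require strong convexity or an error bound with an unspecified constant. The guarantees for the nonconvex methods of \cite{NNSAJ,TMC} allow an outlier fraction of order at most $1/\operatorname{rank}(L_\star)$.

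There is an obstruction to the usual argument. Geometrically decreasing steps give a linear rate when the objective grows linearly away from its minimizer \cite{Goffin}. But moving one entry of size $n$ from $S$ to $L$ is a perturbation of norm one, and it changes $\theta_1+\theta_2$ by only $\C{O}(n^{-1/2})$. So the sharpness constant of (\ref{pcp}) tends to zero. For related recovery problems, Ding and Wang \cite{DW} avoid this obstruction by using mirror descent. We show that, on random data, the Euclidean methods do not encounter such perturbations within any fixed number of iterations.

We study (\ref{admm}) and the two methods of \cite{BJP}, written as follows. In the notation of \cite{BJP}, PD-rALM uses $r_1=r_2=r$ and $Q_1=Q_2=\varrho\m{I}$, with $r+\varrho=1/(\sqrt n\,t_k)$ and $\tau=r/(2r+2\varrho)$.
\begin{center}
\fbox{\parbox{0.94\textwidth}{
\[
\begin{array}{l}
\textrm{\bf Initialize } L^0=S^0=\Lambda^0=\m{0},~t_0=\|D\|,\textrm{ and choose }\gamma\in(0,2),~\tau\in(0,\frac12],~\rho>1;\\[2pt]
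\textrm{\bf For } k=0,1,2,\ldots,\textrm{ with } t_k=t_0\rho^{-k},\textrm{ \bf do}\\[2pt]
\quad\textrm{PD-rALM: }~\widetilde L^k=\prox_{t_k\theta_1}(L^k+t_k\Lambda^k),\quad \widetilde S^k=\prox_{t_k\theta_2}(S^k+t_k\Lambda^k),\\[2pt]
\hspace*{2.5cm}\widetilde\Lambda^k=\Lambda^k-\frac{\tau}{t_k}\big(2\widetilde L^k-L^k+2\widetilde S^k-S^k-D\big);\\[4pt]
\quad\textrm{DP-rALM: }~\widetilde\Lambda^k=\Lambda^k-\frac{\tau}{t_k}(L^k+S^k-D),\quad \bar\Lambda^k=2\widetilde\Lambda^k-\Lambda^k,\\[2pt]
\hspace*{2.5cm}\widetilde L^k=\prox_{t_k\theta_1}(L^k+t_k\bar\Lambda^k),\quad \widetilde S^k=\prox_{t_k\theta_2}(S^k+t_k\bar\Lambda^k);\\[4pt]
\quad (L^{k+1},S^{k+1},\Lambda^{k+1})=(1-\gamma)(L^k,S^k,\Lambda^k)+\gamma(\widetilde L^k,\widetilde S^k,\widetilde\Lambda^k);\\[2pt]
\textrm{\bf End for}
\end{array}
\]}}
\end{center}
Unless stated otherwise, (\ref{admm}) uses the same starting point and the same $t_k$. We assume throughout that the data satisfy two conditions.
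\begin{itemize}
\item[(a1)] The law of $L_\star$ is invariant under left and right multiplication by orthogonal matrices. The empirical law of the $\sigma_i(L_\star)$ converges to a fixed law $\varpi$. The rank $d$ of $L_\star$ satisfies $d/n\to\delta:=\varpi((0,\infty))\in(0,1)$.
\item[(a2)] The matrix $S_\star$ is independent of $L_\star$. Its entries are i.i.d.\ with a fixed law of finite variance. They are positive with probability $p_+$ and negative with probability $p_-$, and $p:=p_++p_-<1$. We put $\mu=p_+-p_-$.
\end{itemize}
For example, (a1) holds for $XY\tr/\sqrt n$ with independent standard Gaussian $X,Y\in\C{R}^{n\times d}$.

To define the threshold, let $\xi$ be standard normal and let $\zeta$ have the quarter-circle density $\frac1\pi\sqrt{4-z^2}$ on $[0,2]$. Call a pair of nondecreasing functions $\varphi:[0,\infty)\to[0,1]$ and $\psi:\C{R}\to[-1,1]$ \emph{admissible} if $\mu+(1-p)\E\psi(\xi)=0$. For such a pair, let
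\begin{equation}\label{wR}
\begin{array}{ll}
w_1=(1-\delta)^{3/2}\,\E[\zeta\varphi(\zeta)],\qquad & R_1^2=\delta+(1-\delta)\E\varphi(\zeta)^2,\\[3pt]
w_2=\nu(1-p)\,\E[\xi\psi(\xi)], & R_2^2=\nu^2\big(p+(1-p)\E\psi(\xi)^2\big),
\end{array}
\end{equation}
so that $0\le w_i\le R_i$. Define
\begin{equation}\label{Delta}
\Delta=\max\big\{w_1^2+w_2^2-\max(R_1^2,R_2^2)~\big|~(\varphi,\psi)\textrm{ admissible}\big\}.
\end{equation}
We set $\Delta=-\infty$ if no pair is admissible. Otherwise the maximum is attained, by Helly's selection theorem. Our results have four parts.
\begin{itemize}
\item If $\Delta>0$ and $\rho$ is close enough to one, the relative error of each method at any fixed iteration $k$ is at most $C\rho^{-k}$, with probability tending to one (Theorem \ref{main}). For $\nu=1$ and $p_+=p_-$, this covers all $\delta,p\le0.1$.
\item If $\Delta<0$, the model (\ref{pcp}) itself fails (Theorem \ref{converse}). Hence, if the model recovers the data at some rank fraction, the three methods do so at a dimension-free linear rate, in the above sense, at every smaller rank fraction (Corollary \ref{wherever}).
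\item For ADMM, any prescribed $\rho>1$ works if $\delta$ and $p$ are small enough constants and $t_0$ is a large enough multiple of $\|D\|$ (Theorem \ref{anyrho}).
\item Behind these results is a decomposition (Theorem \ref{structure}). Up to a multiple of $J$, every matrix produced in finitely many steps is asymptotically an orthogonal sum of two parts. One has the entry distribution of a Gaussian matrix independent of $S_\star$. The other has the spectral behavior of a Gaussian matrix independent of $L_\star$.
\end{itemize}
In all these statements $n\to\infty$ with $k$ fixed. We do not claim exact recovery as $k\to\infty$ for fixed $n$.

Our tools come from several sources. We use graph matrices and the counting argument for their moments from \cite{AMP}. Expanding iterates in such a basis follows Jones and Pesenti \cite{JP}, who treat vector iterations. Matrix products and entrywise products are studied together in Male's theory of traffics \cite{Male}, and the creation operators below are those of free probability \cite{VDN}. Gaussian models for the errors in RPCA appear in the message passing literature \cite{XYY}. Thresholds for convex demixing were proved in \cite{MT,ALMT} when one component is rotated uniformly in the whole ambient space. That space has dimension $n^2$ here, so (a1) does not meet their hypothesis.

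Section \ref{Sec2} constructs the limit problem and proves that it is sharp. Section \ref{Sec3} derives the convergence rate. Section \ref{Sec4} treats the case $\Delta<0$ and large growth factors.

\section{Characterization of the limit problem}\label{Sec2}
Let $G^1,G^2$ be independent matrices with i.i.d.\ standard normal entries. By (a1)-(a2), we may realize the data as
\[
L_\star=\sqrt n\sum_{i\le d}\sigma_i(L_\star)u_iv_i\tr,\qquad (S_\star)_{ij}=\chi(G^2_{ij}).
\]
Here $u_i,v_i$ are the ordered singular vectors of $G^1$, the $\sigma_i(L_\star)$ are independent of $(G^1,G^2)$, and $\chi$ is nondecreasing with $\E\chi(\xi)^2<\infty$. We put $W=\sqrt n\sum_{i\le d}u_iv_i\tr$, $U_\perp=(u_{d+1},\ldots,u_n)$ and $V_\perp=(v_{d+1},\ldots,v_n)$.

\subsection{Graph matrices and their products}
A \emph{graph} will mean a finite bipartite multigraph on row vertices and column vertices, with edges colored $1$ or $2$. It has two terminals, the source and the target. The other vertices are \emph{internal}, and none of them is isolated. We identify isomorphic graphs. Let $v(\alpha)$ be the number of internal vertices of $\alpha$. Let $a(\alpha)$ be the number of its automorphisms, which act on vertices and edges and preserve terminals, vertex types and colors.

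A \emph{labeling} assigns distinct row indices to the row vertices and distinct column indices to the column vertices. An edge of color $c$ whose ends are labeled $i',j'$ then stands for the variable $G^c_{i'j'}$. The \emph{Wick monomial} of a labeling is the product of these variables, with each power $z^q$ replaced by the monic Hermite polynomial $\mathrm{He}_q(z)$. Define
\[
(Z_\alpha)_{ij}=n^{-v(\alpha)/2}\sum\big\{\textrm{Wick monomials of the labelings with source $i$ and target $j$}\big\}.
\]
If the terminals coincide, this matrix is diagonal and we include an extra factor $\sqrt n$. Put $\widehat Z_\alpha=Z_\alpha/\sqrt{a(\alpha)}$. Exchanging the terminals gives a graph $\alpha\tr$ with matrix $Z_\alpha\tr$. The two one-vertex graphs are called \emph{trivial} and have matrix $\sqrt n\,\m{I}$. The graph with a row source, a column target and no edges is called \emph{empty} and has matrix $J$.

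A \emph{shape} is a graph with distinct terminals in which every vertex lies on a simple path from the source to the target. An \emph{rc-shape} has a row source and a column target. Shapes factor in two ways.
\begin{itemize}
\item A \emph{cut vertex} is an internal vertex that lies on all paths between the terminals. A shape without one is a \emph{series prime}. Splitting at the cut vertices writes every shape uniquely as a concatenation $\alpha_1\cdots\alpha_q$ of series primes, and $a(\cdot)$ is multiplicative under concatenation.
\item An rc-shape is a \emph{parallel prime} if it is a single edge, or if its internal vertices induce a nonempty connected graph and no edge joins its terminals. Every rc-shape is obtained from a unique multiset of parallel primes by merging their sources and merging their targets. We denote this operation by $\alpha\sqcup\beta$.
\end{itemize}
Two parallel factors would give two internally disjoint paths between the terminals. Therefore
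\begin{equation}\label{dich}
\textrm{an rc-shape that is not a series prime is a parallel prime.}
\end{equation}

\begin{lemma}\label{moments}
For every graph $\omega$ we have $\E\|Z_\omega\|^2=\C{O}(1)$. For every shape $\alpha$ and integer $q\ge1$ we have $\max_{ij}\E|(Z_\alpha)_{ij}|^{2q}=\C{O}(1)$ and $\E\|Z_\alpha\|_{(2q)}^{2q}=\C{O}(1)$.
\end{lemma}
Proof. Two Wick monomials are orthogonal unless they consist of the same variables. With the terminal labels fixed, each labeling is therefore correlated with $\C{O}(1)$ others. This gives the bounds on second moments. The higher moments of the entries follow from Gaussian hypercontractivity: on Gaussian polynomials of bounded degree, all $L^q$ norms with $q<\infty$ are equivalent, uniformly in the number of variables \cite[Chapter 5]{Janson}.

Next, expand $\operatorname{tr}(Z_\alpha Z_\alpha\tr)^q$ as a sum over $2q$ labeled copies of $\alpha$, with consecutive copies sharing a terminal label. Row labels and column labels are counted as different. A term has mean zero unless every labeled edge of each copy also occurs in another copy. In that case, every label occurs in at least two copies.

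Consider a copy other than the first and the last. Take a path in it from the terminal shared with the preceding copy to the terminal shared with the next one. Let $z$ be the last vertex on this path whose label occurs in an earlier copy. If $z$ ends the path, its label also occurs in the next copy. Otherwise the edge after $z$ does not occur earlier, so it occurs later, and so does the label of $z$.

Thus at least $2q-2$ of the $2q(v(\alpha)+2)$ occurrences of labels are neither first nor last occurrences. There are at most $qv(\alpha)+q+1$ distinct labels, and hence $\E\operatorname{tr}(Z_\alpha Z_\alpha\tr)^q=\C{O}(n^{q+1})$. $\hfill\blacksquare$

\medskip
Write $X\circ Y$ for the entrywise product and put $X*Y=XY/\sqrt n$. Write $X\approx Y$ if $\E\|X-Y\|^2\to0$. In a $*$-product of graph matrices, we always require adjacent terminals to have the same type.

\begin{lemma}\label{rules}
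{\rm(i)} Let $\alpha$ be a parallel prime that occurs $m$ times in $\beta$, where $\beta$ is an rc-shape or is empty. Then
\[
Z_\alpha\circ Z_\beta\approx Z_{\alpha\sqcup\beta}+m\,a(\alpha)Z_{\beta-\alpha},
\]
where $\beta-\alpha$ has one copy of $\alpha$ removed.

{\rm(ii)} Let $\alpha$ be a series prime and $\beta$ a shape. Then
\[
\widehat Z_\alpha*\widehat Z_\beta\approx\widehat Z_{\alpha\beta}+\widehat Z_{\beta'},
\]
where the last term is present only if $\beta=\alpha\tr\beta'$ for a shape or trivial graph $\beta'$.
\end{lemma}
Proof. Expand the product over pairs of labelings, and merge the vertices of $\alpha$ and $\beta$ that receive the same label. Call these vertices \emph{shared}. Both terminals are always shared in (i), and the junction of $\alpha$ and $\beta$ is always shared in (ii). Let $j$ be the number of further shared vertices.

By Wick's formula \cite[Chapter 3]{Janson}, the product of the two monomials is a sum over partial matchings between edges of $\alpha$ and edges of $\beta$ with the same ends and color. Each matching contributes the Wick monomial of the unmatched edges. Call an internal vertex of the merged graph \emph{dead} if all its edges are matched. Then
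\begin{equation}\label{dead}
\textrm{a dead vertex and all its neighbors are shared.}
\end{equation}
Suppose there are $u$ dead vertices, and let $\omega$ be the graph left after deleting them and the matched edges. Summing over their labels gives a factor $n^u(1+\C{O}(1/n))$. Comparing the normalizations, this pattern of mergers and matchings contributes
\[
n^{(u-j)/2}\big(1+\C{O}(1/n)\big)Z_\omega .
\]
There are finitely many patterns. By Lemma \ref{moments}, those with $u<j$ are negligible.

(i) If $\alpha$ is a single edge, the formula is the Hermite recurrence. Otherwise, (\ref{dead}) gives $u\le j$, and $j=0$ contributes $Z_{\alpha\sqcup\beta}$. Suppose $u=j>0$. By (\ref{dead}), the shared internal vertices are closed under adjacency among internal vertices, both in $\alpha$ and in $\beta$. All their edges are matched. The pattern is thus an isomorphism from $\alpha$ onto a parallel prime of $\beta$, and there are $m\,a(\alpha)$ of these.

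(ii) Follow a path in $\alpha$ from the junction to the source. Its first vertex that is not dead is shared. Since there are $j+1$ shared vertices, $u\le j$. Suppose $u=j$, and let $z$ be the only shared vertex that is not dead. By (\ref{dead}), a path can enter or leave the set of dead vertices only through $z$.

If $z$ is the junction, no simple path between the terminals of $\alpha$ meets a dead vertex. Then $u=j=0$, and the contribution is $Z_{\alpha\beta}$.

Otherwise the junction is dead, and $z$ lies on every path between the terminals of $\alpha$. As $\alpha$ has no cut vertex, $z$ is its source. Every other vertex of $\alpha$ is joined to the junction by a path avoiding $z$, so it is dead. The edges of $\alpha$ are therefore matched bijectively with the edges of $\beta$ that meet a dead vertex. The rest of $\beta$ is attached to this copy of $\alpha\tr$ only at $z$. Hence $\beta=\alpha\tr\beta'$ and $\omega=\beta'$. There are $a(\alpha)$ such patterns, and dividing by $\sqrt{a(\alpha)a(\beta)}$ gives the formula. $\hfill\blacksquare$

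\begin{lemma}\label{laws}
{\rm(i)} The joint empirical law of the entries of finitely many $\widehat Z_\alpha$, with distinct parallel primes $\alpha$, converges with all moments to a standard normal law. Up to $\approx$, the entrywise polynomials in these matrices are exactly the linear combinations of $J$ and matrices of rc-shapes. The Gram matrix of $J$ and finitely many $\widehat Z_\beta$, with distinct rc-shapes $\beta$, converges to the identity.

{\rm(ii)} Let $X$ be a linear combination of matrices of rc-shapes. The empirical law of the $\sigma_i(X)$ converges with all moments to a compactly supported law. Up to $\approx$, each product $X*X\tr*\cdots*X$ is again such a combination.

{\rm(iii)} Let $f=\sum c_\alpha\widehat Z_\alpha$ be a finite sum over rc-shapes that are series primes, excluding the single edge of color $1$. Suppose $\sum c_\alpha^2=1$. Then the normalized trace $n^{-3/2}\operatorname{tr}$ of any row-to-row $*$-product of $G^1$, $f$ and their transposes has a limit that does not depend on $f$.
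\end{lemma}
Proof. The error in Lemma \ref{rules}(i) has bounded entrywise moments of all orders, and the error in Lemma \ref{rules}(ii) has bounded $\E\|\cdot\|_{(q)}^q$ for all $q$. This follows from Lemma \ref{moments} and H\"older's inequality. By interpolation, all these moments tend to zero. So each of the two rules can be iterated.

(i) Let the parallel prime $\alpha$ occur $m_\alpha$ times in $\beta$. Then $a(\beta)=\prod a(\alpha)^{m_\alpha}m_\alpha!$, and Lemma \ref{rules}(i) gives by induction
\[
\widehat Z_\beta\approx\prod_\alpha\mathrm{He}_{m_\alpha}(\widehat Z_\alpha)/\sqrt{m_\alpha!}\qquad\textrm{(entrywise)}.
\]
If $\beta$ is not empty, then $|\langle J,Z_\beta\rangle|\le\|J\|_{(4/3)}\|Z_\beta\|_{(4)}=n^{-1/4}\|Z_\beta\|_{(4)}\to0$. Thus the empirical mean of every nonconstant product of Hermite polynomials tends to zero. All claims in (i) follow.

(ii) Consider the Hilbert space with an orthonormal basis indexed by all shapes and the two trivial graphs. For a series prime $\alpha$, let $T_\alpha$ send $\beta$ to $\alpha\beta$ if the types fit, and to zero otherwise. These are partial isometries with mutually orthogonal ranges. By Lemma \ref{rules}(ii), left $*$-multiplication by $\widehat Z_\alpha$ acts on coefficients as $T_\alpha+T_{\alpha\tr}^*$, up to $\approx$.

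By induction on the number of factors, every shape matrix is, up to $\approx$, a $*$-polynomial in matrices of series primes. Hence $X$ and $X\tr$ act as bounded operators that preserve finite combinations. This proves the second claim.

Matrices of row-to-row shapes have zero diagonal. The normalized trace of a row-to-row product therefore converges to its coefficient on the trivial graph. In particular, $\|X\|_{(2q)}^{2q}$ has a limit that is at most $C^q$, with $C$ independent of $q$. This proves the first claim.

(iii) Let $e$ be the edge of color $1$. The four operators $T_e$, $T_{e\tr}$, $\sum c_\alpha T_\alpha$ and $\sum c_\alpha T_{\alpha\tr}$ have mutually orthogonal ranges, which are also orthogonal to the trivial graphs. For each of them, $T^*T$ is the projection onto the graphs whose source has the fitting type. These relations determine the coefficient on the trivial graph, and they do not involve the $c_\alpha$. $\hfill\blacksquare$

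\subsection{The limit space}
Let $\C{H}$ consist of the sequences $X=(X_n)$ of random $n\times n$ matrices with the following property. For every $\varepsilon>0$ there is a fixed finite linear combination $P$ of $J$ and matrices of rc-shapes such that $\Pr(\|X-P\|>\varepsilon)\to0$. By Lemma \ref{laws}(i), the limits
\[
(X,Y)=\lim\langle X,Y\rangle,\qquad |X|=\lim\|X\|
\]
exist and are deterministic. We identify $X$ and $Y$ when $|X-Y|=0$.

Then $\C{H}$ is a Hilbert space, with orthonormal basis $J$ and the $\widehat Z_\beta$. To check completeness, enumerate this family. Choose $j(n)\to\infty$ so slowly that the Gram matrix of its first $j(n)$ members tends to the identity in operator norm. Truncating at $j(n)$ then realizes every square-summable sequence of coefficients.

Let $\C{G}$ be the closed span of $G^1$ and the matrices of rc-shapes with a cut vertex. Let $\C{F}$ be the closed span of the matrices of the remaining rc-shapes. Then
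\[
\C{H}=\C{R}J\oplus\C{G}\oplus\C{F},\qquad\textrm{and we write}\quad x=x_J+x_{\C{G}}+x_{\C{F}}.
\]

\begin{theorem}\label{structure}
{\rm(i)} The space $\C{H}$ contains $L_\star$ and $S_\star$, and $(L_\star,S_\star)=0$. It is closed under $\prox_{t\theta_1}$ and $\prox_{t\theta_2}$ for every $t>0$.

{\rm(ii)} If $g\in\C{G}$ and $|g|=1$, the empirical law of the pairs $(g_{ij},G^2_{ij})$ converges to the standard normal law on $\C{R}^2$.

{\rm(iii)} If $f\in\C{F}$ and $|f|=1$, then $\langle W,f\rangle\to0$. Moreover, the empirical law of the $n-d$ singular values of $U_\perp\tr fV_\perp/\sqrt n$ converges to the law of $\sqrt{1-\delta}\,\zeta$.
\end{theorem}
Proof. (i) Polynomials are dense in Gaussian $L^2$, so the law of large numbers gives $S_\star\in\C{H}$.

Let $\chi_1$ be nondecreasing and such that $\chi_1(\zeta)$ has law $\varpi$. The $\sigma_i(G^1)$ obey the quarter-circle law. Hence, for every odd polynomial $q$,
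\[
\frac1n\sum_i\big(\sigma_i(L_\star)-q(\sigma_i(G^1))\big)^2\to\E\big(\chi_1(\zeta)-q(\zeta)\big)^2 .
\]
The right side can be made arbitrarily small, so $L_\star\in\C{H}$ by Lemma \ref{laws}(ii). Given its singular values, the entries of $L_\star$ are centered and uncorrelated with variance $\|L_\star\|^2$. The conditional second moment of $\langle L_\star,S_\star\rangle$ is thus $n^{-2}\|L_\star\|^2\|S_\star\|^2$, which gives $(L_\star,S_\star)=0$.

Both proximity operators are nonexpansive, so it suffices to apply them to a finite combination $X+cJ$, with $X$ as in Lemma \ref{laws}(ii).

By Lemma \ref{laws}(i), $\prox_{t\theta_2}(X+cJ)$ is, up to $\approx$, an entrywise function of finitely many matrices of parallel primes. This function is continuous and has polynomial growth. Approximate it by a polynomial in Gaussian $L^2$. The empirical squared error converges to the Gaussian one, so $\prox_{t\theta_2}(X+cJ)\in\C{H}$.

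Approximating the shrinkage function by odd polynomials and using Lemma \ref{laws}(ii) gives $\prox_{t\theta_1}(X)\in\C{H}$. Since $\theta_1(J)=n^{-1/2}$, the functions $\theta_1(\cdot+cJ)$ and $\theta_1$ differ uniformly by $o(1)$. Strong convexity of the proximal subproblem then gives
\[
\|\prox_{t\theta_1}(X+cJ)-cJ-\prox_{t\theta_1}(X)\|\to0 .
\]

(ii) By (\ref{dich}), the basis elements of $\C{G}$ come from parallel primes other than the edge of color $2$. Lemma \ref{laws}(i) gives the claim for finite combinations. Approximation in $|\cdot|$ gives it in general.

(iii) The Wasserstein distance between the laws of the $\sigma_i(X)$ and the $\sigma_i(Y)$ is at most $\|X-Y\|$, by Mirsky's inequality. So we may take $f$ as in Lemma \ref{laws}(iii).

Since $d/n\to\delta$ and $\zeta$ has no atoms, the matrices $W$, $\sqrt n\,U_\perp U_\perp\tr$ and $\sqrt n\,V_\perp V_\perp\tr$ can be approximated in $\|\cdot\|_{(8)}$ by $*$-polynomials in $G^1$ and its transpose. We also have
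\[
\|A*f*B\|\le\|A\|_{(8)}\|f\|_{(4)}\|B\|_{(8)}.
\]
By Lemma \ref{laws}(ii)-(iii), both limits in question are therefore the same as for $f=G^2$. In that case $\langle W,G^2\rangle\to0$, and $U_\perp\tr G^2V_\perp$ is a standard Gaussian matrix of order $n-d$. The quarter-circle law finishes the proof. $\hfill\blacksquare$

\medskip
For $X\in\C{H}$ and $P=\prox_{t\theta_i}(X)$, the quantity $\theta_i(P)=\langle P,X-P\rangle/t$ has a limit. It differs from $\theta_i(X)$ by $\C{O}(t)$, uniformly in $n$. Hence
\[
\bar\theta_i(X)=\lim\theta_i(X),\qquad i=1,2,
\]
exist. They are seminorms on $\C{H}$ with Lipschitz constants $1$ and $\nu$. The optimality condition $\theta_i(Y)\ge\theta_i(P)+\langle X-P,Y-P\rangle/t$ passes to the limit for every $Y\in\C{H}$. Therefore
\begin{equation}\label{commute}
\textrm{the sequence }\prox_{t\theta_i}(X)\textrm{ represents }\prox_{t\bar\theta_i}(X)\in\C{H}.
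\end{equation}
The \emph{limit problem} is
\begin{equation}\label{limit}
\min\big\{\bar\theta_1(L)+\bar\theta_2(S)~\big|~L+S=D,~~L,S\in\C{H}\big\}.
\end{equation}

\subsection{Sharpness}
Put $\Phi_1(x)=\bar\theta_1(L_\star+x)-\bar\theta_1(L_\star)$ and $\Phi_2(y)=\bar\theta_2(S_\star+y)-\bar\theta_2(S_\star)$.

\begin{lemma}\label{growth}
For every admissible pair and all $x,y\in\C{H}$,
\begin{eqnarray}
\Phi_1(x)&\ge& w_1|x_{\C{F}}|-\sqrt{R_1^2-w_1^2}\;|x_{\C{G}}|,\label{K1}\\
\Phi_2(y)&\ge& w_2|y_{\C{G}}|-\sqrt{R_2^2-w_2^2}\;|y_{\C{F}}|,\label{K2}\\
\Phi_2(y)&\ge&\nu(1-p-|\mu|)|y_J|-\nu|y_{\C{G}}+y_{\C{F}}|.\label{K3}
\end{eqnarray}
\end{lemma}
Proof. Write $x_{\C{F}}=|x_{\C{F}}|f$ and $x_{\C{G}}=|x_{\C{G}}|g$ with unit vectors $f\in\C{F}$ and $g\in\C{G}$. Let $B$ be obtained from $U_\perp\tr fV_\perp/\sqrt n$ by replacing each singular value $z$ by $\varphi(z/\sqrt{1-\delta})$. Then
\[
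Y_1=W+\sqrt n\,U_\perp BV_\perp\tr\in\partial\theta_1(L_\star).
\]
The function $\varphi$ is bounded and almost everywhere continuous. So Theorem \ref{structure}(iii) gives $\langle Y_1,f\rangle\to w_1$ and $\|Y_1\|\to R_1$. Bessel's inequality gives $\langle Y_1,g\rangle^2\le R_1^2-w_1^2+o(1)$. Also $|\langle Y_1,J\rangle|\le\theta_1(J)\to0$. Now (\ref{K1}) follows from $\theta_1(L_\star+x)-\theta_1(L_\star)\ge\langle Y_1,x\rangle$.

For (\ref{K2}), define $f$ and $g$ from $y$ in the same way. Let $Y_2\in\partial\theta_2(S_\star)$ equal $\nu\sgn(S_\star)$ on the support of $S_\star$, and $\nu\psi(g_{ij})$ elsewhere. Theorem \ref{structure}(ii) gives
\[
\langle Y_2,g\rangle\to w_2,\qquad\|Y_2\|\to R_2,\qquad\langle Y_2,J\rangle\to\nu\big(\mu+(1-p)\E\psi(\xi)\big)=0,
\]
and we conclude as before. For (\ref{K3}), use instead the constant value $\nu\sgn((y,J))$ off the support. $\hfill\blacksquare$

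\begin{theorem}\label{sharp}
If $\Delta>0$, there is $\kappa>0$, depending only on $(\delta,p_+,p_-,\nu)$, such that
\begin{equation}\label{sharpineq}
\Phi_1(x)+\Phi_2(y)\ge\kappa|x|-\nu|x+y|,\qquad\forall x,y\in\C{H}.
\end{equation}
\end{theorem}
Proof. Take a maximizing pair in (\ref{Delta}) and put $R=\max(R_1,R_2)$. Then
\[
w_1-\sqrt{R^2-w_2^2}=\frac{\Delta}{w_1+\sqrt{R^2-w_2^2}}\ge\frac{\Delta}{2R},
\]
and the same holds with the indices exchanged. Let $\Phi(x)=\Phi_1(x)+\Phi_2(-x)$. Adding (\ref{K1}) to (\ref{K2}), and then to (\ref{K3}), we obtain
\[
\Phi(x)\ge\frac{\Delta}{2R}\big(|x_{\C{F}}|+|x_{\C{G}}|\big),\qquad
\Phi(x)\ge\nu(1-p-|\mu|)|x_J|-(1+\nu)\big(|x_{\C{F}}|+|x_{\C{G}}|\big).
\]
Admissibility implies $|\mu|\le1-p$. Equality would force $\psi$ to be constant, so that $w_2=0$ and $\Delta\le0$. Hence $|\mu|<1-p$, and the two inequalities give $\Phi(x)\ge\kappa|x|$. The Lipschitz bound for $\Phi_2$ completes the proof. $\hfill\blacksquare$

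\section{Convergence analysis}\label{Sec3}
\subsection{Variational characterization}
We have $t_0=\|D\|\to|D|>0$, and $\prox_{t\theta_i}(X)=t\prox_{\theta_i}(X/t)$. By (\ref{commute}) and induction on $k$, the iterates of each method therefore represent the iterates of the same method applied to (\ref{limit}), with $t_0=|D|$. We now work with these limit iterates.

At iteration $k$, define the scaled errors
\[
\ell=\frac{L^k-L_\star}{t_k},\qquad s=\frac{S^k-S_\star}{t_k},\qquad x=\frac{\widetilde L^k-L_\star}{t_k},\qquad y=\frac{\widetilde S^k-S_\star}{t_k}.
\]
The two proximal steps provide subgradients $Y_1\in\partial\bar\theta_1(\widetilde L^k)$ and $Y_2\in\partial\bar\theta_2(\widetilde S^k)$, with $|Y_1|\le1$ and $|Y_2|\le\nu$. If $\Delta>0$, convexity and (\ref{sharpineq}) give
\begin{equation}\label{Pi}
\Pi:=(x,Y_1)+(y,Y_2)\ge\frac{\Phi_1(t_kx)+\Phi_2(t_ky)}{t_k}\ge\kappa|x|-\nu|x+y|.
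\end{equation}
The \emph{state} is $\m{w}=(\ell;s;\Lambda^k)$ for PD-rALM and DP-rALM, and $\m{w}=(s;\Lambda^k)$ for ADMM. Let $\m{w}'$ be the next state, with its primal errors still divided by $t_k$. Constants in this section depend only on $(\delta,p_+,p_-,\nu,\gamma,\tau)$.

\begin{lemma}\label{step}
Suppose $\Delta>0$. For each of the three methods there are constants $a,b>0$ and a quadratic form $\C{E}$, equivalent to $|\m{w}|^2$, such that
\begin{equation}\label{drift}
\C{E}(\m{w}')\le\C{E}(\m{w})-a\sqrt{\C{E}(\m{w})}+b .
\end{equation}
\end{lemma}
Proof. We find $\C{E}$, a residual $e\ge0$ and constants $c,c',C>0$ with
\begin{equation}\label{three}
\C{E}(\m{w}')\le\C{E}(\m{w})-ce^2-c'\Pi,\qquad|x+y|\le C(1+e),\qquad\sqrt{\C{E}(\m{w})}\le C(1+|x|+e).
\end{equation}
Together with (\ref{Pi}), these imply (\ref{drift}), because $ce^2$ absorbs any fixed multiple of $e$ up to a constant.

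For the two relaxed methods, put $\widetilde{\m{w}}=(x;y;\widetilde\Lambda^k)$. As in \cite{BJP}, the updates can be written as
\begin{equation}\label{H}
H(\m{w}-\widetilde{\m{w}})=\left(\begin{array}{c}Y_1-\widetilde\Lambda^k\\Y_2-\widetilde\Lambda^k\\x+y\end{array}\right),\qquad
H=\left[\begin{array}{ccc}1&0&\pm1\\0&1&\pm1\\\pm1&\pm1&1/\tau\end{array}\right],
\end{equation}
with the upper sign for PD-rALM and the lower sign for DP-rALM. Hence $(\widetilde{\m{w}},H(\m{w}-\widetilde{\m{w}}))=\Pi$. The matrix $H$ is positive semidefinite, since
\[
|\m{w}|_H^2=\tfrac12|\ell-s|^2+\big(\tfrac12-\tau\big)|\ell+s|^2+\tfrac1\tau\big|\Lambda^k\pm\tau(\ell+s)\big|^2 .
\]
From $\m{w}'=\m{w}+\gamma(\widetilde{\m{w}}-\m{w})$ we get
\begin{eqnarray*}
|\m{w}'|_H^2&=&|\m{w}|_H^2-\gamma(2-\gamma)|\m{w}-\widetilde{\m{w}}|_H^2-2\gamma\Pi,\\
|\ell'+s'|^2&\le&|1-\gamma|\,|\ell+s|^2+\frac{\gamma^2}{1-|1-\gamma|}\,|x+y|^2 .
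\end{eqnarray*}
By (\ref{H}), both $|x+y|$ and $|\widetilde\Lambda^k-Y_1|$ are at most $C|\m{w}-\widetilde{\m{w}}|_H$. For a small enough $q>0$, take
\[
\C{E}(\m{w})=|\m{w}|_H^2+q|\ell+s|^2,\qquad e^2=|\m{w}-\widetilde{\m{w}}|_H^2+|\ell+s|^2 .
\]
This form is positive definite, and the first two parts of (\ref{three}) hold. The third follows from $|\m{w}|_H\le|\widetilde{\m{w}}|_H+e$ and $|Y_1|\le1$.

For ADMM we have $Y_1=\Lambda^k-s-x$ and $Y_2=\Lambda^{k+1}=\Lambda^k-x-y$. Expanding the squares gives
\begin{equation}\label{admmid}
|\Lambda^{k+1}|^2+|x|^2+|y|^2+2(x,Y_1)+2(y,Y_2)=|\Lambda^k|^2-2(x,s).
\end{equation}
With $\C{E}(\m{w})=|s|^2+|\Lambda^k|^2$ and $e=|x+s|$, this reads $\C{E}(\m{w}')=\C{E}(\m{w})-e^2-2\Pi$. The rest of (\ref{three}) follows from $y-s=Y_1-Y_2$ and $\Lambda^k=Y_1+x+s$. $\hfill\blacksquare$

\subsection{Convergence rate}
We can now state the main result.

\begin{theorem}\label{main}
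Assume {\rm(a1)-(a2)} and $\Delta>0$. There are $\bar\rho>1$ and $C<\infty$, depending only on $(\delta,p_+,p_-,\nu,\gamma,\tau)$, with the following property. For every $\rho\in(1,\bar\rho]$ and every fixed $k\ge0$, the iterates of PD-rALM, DP-rALM and ADMM satisfy
\[
\lim_{n\to\infty}\Pr\Big(\|\widetilde L^k-L_\star\|+\|\widetilde S^k-S_\star\|\le C\rho^{-k}\|D\|\Big)=1 .
\]
\end{theorem}
Proof. Let $\C{E}_k$ be the value of $\C{E}$ at iteration $k$. Since $(L_\star,S_\star)=0$, the initial state has norm at most one. Choose a constant $M\ge\max\{\sqrt{\C{E}_0},\,a,\,2b/a\}$.

Suppose $\C{E}_k\le M^2$. The function $z^2-az$ attains its maximum over $[0,M]$ at $M$, so (\ref{drift}) gives $\C{E}(\m{w}')\le M^2-aM/2$. Passing from $t_k$ to $t_{k+1}$ multiplies the primal components of $\m{w}'$ by $\rho$. As $\C{E}$ is equivalent to the squared norm, there is a constant $C_1$ such that, for $\rho\le2$,
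\[
\C{E}_{k+1}\le\big(1+C_1(\rho-1)\big)\big(M^2-aM/2\big).
\]
This is at most $M^2$ when $\rho\le\bar\rho:=\min\{2,\,1+a/(2C_1M)\}$. Hence $\C{E}_k\le M^2$ for all $k$.

In each method, $x$ and $y$ are fixed linear combinations of the components of the state and of $Y_1,Y_2$. They are therefore bounded uniformly in $k$, that is,
\[
|\widetilde L^k-L_\star|+|\widetilde S^k-S_\star|\le C_2\rho^{-k}|D|.
\]
These norms are the limits in probability of the matrix norms. Taking $C=C_2+1$ proves the theorem. $\hfill\blacksquare$

\begin{remark}
Let $\nu=1$ and $p_+=p_-$. The pair $\varphi\equiv1$, $\psi=\sgn$ gives
\[
\Delta\ge\frac{64}{9\pi^2}(1-\delta)^3+\frac2\pi(1-p)^2-1,
\]
which exceeds $0.04$ for $\delta,p\le0.1$.

If $\nu$ may be tuned, we can arrange $R_1=R_2$. So $\Delta>0$ for some $\nu$ exactly when some admissible pair has $w_1^2/R_1^2+w_2^2/R_2^2>1$. For balanced signs, this has the form of the statistical dimension criterion of \cite{ALMT}.

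With $\varphi(z)=\min(z/2,1)$, we have $w_1/R_1\to1$ as $\delta\to0$. A nonconstant admissible $\psi$ exists whenever $p_+,p_-<1/2$. Every such outlier law is thus covered for a suitable $\nu$ and a small enough $\delta>0$.
\end{remark}

\begin{remark}
The scale of the penalty matters. For PD-rALM, the experiments of \cite{BJP} use the fixed value $r=n^2/(5\|D\|_1)$, which corresponds to $t\le5\|D\|/\sqrt n$. At every $n$, the updates give $\widetilde L^k-\widetilde S^k=L^k-S^k-t(Y_1-Y_2)$. From the zero starting point it follows that
\[
\|\widetilde L^k-\widetilde S^k\|\le(1+\nu)(2k+1)t .
\]
Since $\|L_\star-S_\star\|/\|D\|\to1$, this choice needs at least a constant times $\sqrt n$ iterations to reach relative error $1/2$ from that starting point.
\end{remark}

\section{Two further results}\label{Sec4}
\subsection{Failure of the convex model beyond the threshold}
\begin{theorem}\label{converse}
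Assume {\rm(a1)-(a2)} and $\Delta<0$. There is $c>0$ such that, with probability tending to one, every minimizer $(L,S)$ of (\ref{pcp}) satisfies $\|L-L_\star\|\ge c\|D\|$.
\end{theorem}
Proof. It suffices to show that $(L_\star,S_\star)$ does not solve (\ref{limit}). Indeed, a better point of (\ref{limit}) is represented by feasible points of (\ref{pcp}) that lower $\theta_1+\theta_2$ by a fixed amount. The Lipschitz bounds then give the claim.

Suppose that $(L_\star,S_\star)$ solves (\ref{limit}). Both functions are continuous, so there is $\Lambda\in\partial\bar\theta_1(L_\star)\cap\partial\bar\theta_2(S_\star)$. By (\ref{commute}), $\Lambda$ is represented by each of
\[
Y_1=L_\star+\Lambda-\prox_{\theta_1}(L_\star+\Lambda),\qquad Y_2=S_\star+\Lambda-\prox_{\theta_2}(S_\star+\Lambda).
\]
These matrices satisfy $\sigma_1(Y_1)\le1$ and $\max_{ij}|(Y_2)_{ij}|\le\nu$. In particular, $(\Lambda,J)=\lim\langle Y_1,J\rangle=0$.

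We first turn them into exact subgradients. Put $a_i=1-u_i\tr Y_1v_i/\sqrt n\in[0,2]$. Since $(\Lambda,L_\star)=\bar\theta_1(L_\star)$, we have $\frac1n\sum_i\sigma_i(L_\star)a_i\to0$. By (a1), the fraction of indices with $0<\sigma_i(L_\star)\le\varepsilon$ is at most $\varpi((0,\varepsilon])+o(1)$. Hence $\frac1n\sum_{i\le d}a_i\to0$.

The vectors $Y_1v_i/\sqrt n-u_i$ and $Y_1\tr u_i/\sqrt n-v_i$ have squared length at most $2a_i$. After a change of norm $o(1)$, we may thus assume that $Y_1=W+\sqrt n\,U_\perp BV_\perp\tr$, where $B$ has operator norm at most one. The same argument, applied to entries, lets us assume that $Y_2=\nu\sgn(S_\star)$ on the support of $S_\star$.

Write $\Lambda=|\Lambda_{\C{F}}|f+|\Lambda_{\C{G}}|g$ with unit vectors $f\in\C{F}$ and $g\in\C{G}$. Pass to a subsequence along which the finitely many limits used below hold almost surely, and fix such an outcome. Along a further subsequence, the empirical laws of the singular values of $B$ and of the entries of $Y_2/\nu$ off the support converge. Write their limits as the laws of $\varphi(\zeta)$ and $\psi(\xi)$, with $\varphi$ and $\psi$ nondecreasing.

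This pair is admissible because $\langle Y_2,J\rangle\to0$, and it has $R_1=R_2=|\Lambda|$. Von Neumann's trace inequality and Theorem \ref{structure}(iii) give
\[
|\Lambda_{\C{F}}|=\lim\langle Y_1,f\rangle\le w_1 .
\]
The rearrangement inequality and Theorem \ref{structure}(ii) give
\[
|\Lambda_{\C{G}}|=\lim\langle Y_2,g\rangle\le w_2 .
\]
Therefore $w_1^2+w_2^2\ge|\Lambda|^2$, which contradicts $\Delta<0$. $\hfill\blacksquare$

\begin{corollary}\label{wherever}
Suppose that, for some data satisfying {\rm(a1)-(a2)} with rank fraction $\delta_0$, the problem (\ref{pcp}) has minimizers with $\|L-L_\star\|\to0$. Then Theorem \ref{main} applies, with the same $p_+$, $p_-$ and $\nu$, to all data satisfying {\rm(a1)-(a2)} with $\delta<\delta_0$.
\end{corollary}
Proof. Theorem \ref{converse} gives $\Delta\ge0$ at $\delta_0$. Take a maximizing pair. A bounded $\psi$ cannot be a nonzero linear function, so $w_2<\max(R_1,R_2)$. Hence $w_1>0$. By (\ref{wR}), lowering $\delta$ strictly increases $w_1$ and does not increase $R_1$. $\hfill\blacksquare$

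\subsection{Arbitrary growth factors for ADMM}
Theorem \ref{main} requires $\rho$ to be close to one, whereas \cite{LCM} uses $\rho=1.6$. Any prescribed factor is allowed when the two densities are small.

\begin{theorem}\label{anyrho}
For every $\nu>0$ and $\rho>1$ there are $\varepsilon_0>0$ and $A<\infty$ with the following property. If {\rm(a1)-(a2)} hold with $\delta,p\le\varepsilon_0$, then ADMM with $t_0=A\|D\|$ satisfies, for every fixed $k$,
\[
\lim_{n\to\infty}\Pr\Big(\|\widetilde L^k-L_\star\|+\|\widetilde S^k-S_\star\|\le A\rho^{-k}\|D\|\Big)=1 .
\]
\end{theorem}
Proof. Put $\varepsilon=1/(4\rho)$. Choose $\eta_1\le1/2$ such that $\E(\eta(1+|\xi|)-\nu)_+^2\le\varepsilon^2\eta^2/2$ for all $0<\eta\le\eta_1$. Let $\eta_2=\eta_1/(4\rho^2)$ and $A=1/\eta_2$. We claim that, for small enough $\varepsilon_0$ and both $\eta\in\{\eta_1,\eta_2\}$,
\begin{equation}\label{U}
\Phi_1(x)\ge\eta\big(|x_{\C{F}}|-\varepsilon|x|\big),\qquad\Phi_2(y)\ge\eta\big(|y-y_{\C{F}}|-\varepsilon|y|\big),\qquad\forall x,y\in\C{H}.
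\end{equation}
The first inequality follows from (\ref{K1}) with $\varphi(z)=\min(\eta z,1)$, since $w_1$ and $R_1$ then tend to $\eta$ as $\delta\to0$.

For the second, write $y-y_{\C{F}}=|y-y_{\C{F}}|h$ with a unit vector $h\in\C{R}J\oplus\C{G}$. Take the subgradient $Y\in\partial\theta_2(S_\star)$ whose entries off the support are $\eta h_{ij}$ clipped to $[-\nu,\nu]$. By Theorem \ref{structure}(ii),
\[
\lim\|Y-\eta h\|^2\le2p(\nu^2+\eta^2)+\varepsilon^2\eta^2/2\le\varepsilon^2\eta^2
\]
when $p$ is small. This proves (\ref{U}).

Both $|x|$ and $|y|$ are at most $|x_{\C{F}}|+|y-y_{\C{F}}|+|x+y|$. So (\ref{U}) with $\eta=\eta_2$ gives
\[
\Phi_1(x)+\Phi_2(y)+\eta_2|x+y|\ge0 .
\]
The optimality condition at $x=y=0$ yields $\Lambda_\star\in\partial\bar\theta_1(L_\star)\cap\partial\bar\theta_2(S_\star)$ with $|\Lambda_\star|\le\eta_2\le\varepsilon\eta_1$.

Let $x^k,y^k$ be the scaled errors of the limit iterates. Put $t_{-1}=\rho t_0$ and $y^{-1}=-S_\star/t_{-1}$, so that $s=\rho y^{k-1}$ at every iteration $k\ge0$. Define the nonnegative gaps
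\[
a_k=\Phi_1(t_kx^k)/t_k-(\Lambda_\star,x^k),\qquad b_k=\Phi_2(t_ky^k)/t_k-(\Lambda_\star,y^k),
\]
and note that $b_{-1}=0$. By (\ref{U}) with $\eta=\eta_1$,
\[
|x^k_{\C{F}}|\le a_k/\eta_1+2\varepsilon|x^k|,\qquad|y^k-y^k_{\C{F}}|\le b_k/\eta_1+2\varepsilon|y^k|.
\]
Since $|(x,y)|\le|x_{\C{F}}||y|+|x||y-y_{\C{F}}|$ and $8\rho\varepsilon=2$, it follows that
\begin{equation}\label{cross}
2\rho|(x^k,y^{k-1})|\le|x^k|^2+|y^{k-1}|^2+\frac{2\rho}{\eta_1}\big(a_k|y^{k-1}|+b_{k-1}|x^k|\big).
\end{equation}
The identity (\ref{admmid}) remains true when $\Lambda_\star$ is subtracted from $\Lambda^k$, $\Lambda^{k+1}$, $Y_1$ and $Y_2$. With $\C{V}_k=|\Lambda^k-\Lambda_\star|^2+|y^{k-1}|^2+2b_{k-1}$, it gives
\begin{equation}\label{Vk}
\C{V}_{k+1}+|x^k|^2+2a_k\le|\Lambda^k-\Lambda_\star|^2+2\rho|(x^k,y^{k-1})|.
\end{equation}
Because $L_\star=\prox_{t_k\bar\theta_1}(L_\star+t_k\Lambda_\star)$, nonexpansiveness gives
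\[
|x^k|\le|\Lambda^k-\Lambda_\star|+\rho|y^{k-1}|\le2\rho\sqrt{\C{V}_k}.
\]
If $\sqrt{\C{V}_k}\le\eta_1/(2\rho^2)$, the last term of (\ref{cross}) is at most $2a_k+2b_{k-1}$, and (\ref{Vk}) yields $\C{V}_{k+1}\le\C{V}_k$. Initially $\C{V}_0\le2\eta_2^2$, so this bound holds for all $k$. Consequently $|x^k|+|y^k|\le3\eta_1/2<1$, which proves the theorem. $\hfill\blacksquare$

\begin{remark}
We have not treated the boundary $\Delta=0$, rectangular matrices, or deterministic singular vectors. We also do not determine the largest admissible growth factor, or how large $n$ must be for a given accuracy. For $\Delta>0$, our recovery statements concern the iterates and the limit problem, not the exact minimizers of (\ref{pcp}) at finite $n$.
\end{remark}

\end{document}
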